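# Global Convergence of Wake-Sleep Learning in Over-parameterized Sigmoid Belief Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The wake-sleep algorithm trains a generative network and a recognition network with two local delta rules. The rules descend different objectives, and their convergence has been in question since 1995. The known guarantees concern factor analysis, or assume that the recognition network can represent the true posterior. We prove global convergence for a universal family of sigmoid belief networks, in which each visible unit is driven by a wide layer of stochastic units that read the earlier visible units. For every positive distribution on $\{\pm1\}^d$, the wake-sleep flow from random initialization converges exponentially fast to exactly that distribution, at finite width. Both phases run simultaneously. We keep the output weights fixed, and require the ratio of the learning rates times the squared output scale to be below a constant independent of the width. The variational gap stays bounded away from zero for generic targets, so the model becomes exact although inference does not. For conditional networks we obtain polynomial width and a polynomial number of single-sample updates, also when all weights are trained.

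## 1 Introduction

Sigmoid belief networks are directed generative models made of stochastic binary units (Neal, 1992). Their likelihood gradient involves a posterior over the hidden units that is intractable in general. The wake-sleep algorithm (Hinton et al., 1995; Dayan et al., 1995) replaces this posterior by a factorial recognition network. The wake phase fits the generative weights to data completed by the recognition network. The sleep phase fits the recognition weights to samples of the model, called dreams. Each update uses only quantities available at the two ends of a connection.

The two phases minimize KL divergences in opposite directions, so they share no objective (Kingma & Welling, 2014; Mnih & Gregor, 2014). Moreover, a factorial network cannot express explaining away, so the wake update is a biased likelihood gradient. This leaves two questions.

**Q1:** Can wake-sleep converge globally on a nonlinear model that is rich enough to represent every distribution?

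**Q2:** If the recognition network does not learn the posterior, must the learned model be biased?

We show that the answers are yes and no. In a wide network each hidden unit moves very little, so its recognition weights obey an almost linear equation. That equation is stable, and at its equilibrium each feedback weight has the sign of the corresponding output weight. The output probabilities then evolve under a positive definite tangent kernel. Our contributions are as follows.

- For a conditional network with one stochastic hidden layer, we prove linear convergence at polynomial width. We also treat single-sample updates and trained output weights (Theorem 4.2).
- For a generative network with freely running dreams, we prove exact convergence to any positive distribution (Theorem 4.7). Equal learning rates are allowed when the output scale is small. Any output scale is allowed when sleep is faster by a constant factor.
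- We bound the limiting variational gap from below, uniformly in the width (Theorem 4.8).
- Technically, the proof rests on an exact cancellation between the two phases, and on a quadratic form that controls their disagreement for every ratio of learning rates.

## 2 Related Work

**Wake-Sleep Learning.** Neal & Dayan (1997) studied wake-sleep for factor analysis. Ikeda et al. (1998) proved convergence for a single factor. For general models they related the algorithm to EM, when the recognition model can realize the posterior and sleep lasts long enough. Later variants change the algorithm, using importance weights (Bornschein & Bengio, 2015) or natural gradients (Várady et al., 2022). McNamara et al. (2024) proved global convergence of the sleep objective for a wide recognition network, with the generative model fixed. We know of no earlier global convergence theorem for joint wake-sleep training of a universal class of belief networks.

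**Stochastic Networks and Local Rules.** Our conditional model is a stochastic feedforward network (Neal, 1992; Tang & Salakhutdinov, 2013). Our generative model arranges such networks autoregressively, as Bengio & Bengio (1999) did with deterministic units. The effective wake update resembles feedback alignment (Lillicrap et al., 2016; Song et al., 2021), with feedback learned from noise as in weight mirrors (Akrout et al., 2019).

**Neural Tangent Kernel.** The tangent kernel is due to Jacot et al. (2018). We use the bootstrap scheme of Du et al. (2019) and a paired initialization as in Chizat et al. (2019). Huang et al. (2022) defined a tangent kernel for networks with Gaussian weights by differentiating in the distribution parameters. Our kernel is the analogue for Bernoulli units. Eilers et al. (2024) developed tangent kernels for another non-gradient rule, surrogate gradient learning.

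## 3 Preliminary

### 3.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm of a signed measure, and $\mathrm{Ber}(t)$ for the law on $\{\pm1\}$ with mean $t$. Fix $B\ge1$. The parameters $\eta,\beta$ below always lie in $(0,B]$. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $B$ and on the number $\rho$ of Assumption 4.1. They may change from line to line. Differential inequalities concern locally Lipschitz functions and hold almost everywhere.

### 3.2 Over-parameterized Sigmoid Belief Network

A *block* of even width $m$ maps a unit vector $u\in\mathbb R^k$ to a bit $y$:

$$h_j\sim\mathrm{Ber}(\tanh(w_j\cdot u))\ \text{ independently},\qquad Z=\sum_{j=1}^m a_jo_jh_j,\qquad y\sim\mathrm{Ber}(\tanh Z).$$

Here $a=\beta/\sqrt m$, with $a_j=a$ for $j\le m/2$ and $a_j=-a$ otherwise. The gains $o_j$ are frozen at $1$ unless we say that they are trained. With frozen gains, all learning must pass through the hidden units. Given $(u,y)$, the recognition network $q$ samples

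$$h_j\sim\mathrm{Ber}(\tanh(r_j\cdot u+s_jy))\quad\text{independently}.$$

We draw $w_1^0,\dots,w_{m/2}^0$ independently and uniformly from the unit ball and set $w^0_{j+m/2}=w_j^0$. Training starts at $w_j=r_j=w_j^0$, $s_j=0$, $o_j=1$.

The *full network* on $x\in\{\pm1\}^d$ has $d$ blocks with separate parameters. Block $k$ has input $u=(1,x_1,\dots,x_{k-1})/\sqrt k$ and output $y=x_k$.

### 3.3 The Wake-Sleep Algorithm

Let $\chi$ be the step size, and let $\eta$ be the ratio of the wake rate to the sleep rate. Each step draws one data point completed by $q$, and one dream. It then applies

$$\begin{aligned}
\text{wake:}&\quad w_j\leftarrow w_j+\chi\eta\,(h_j-\tanh(w_j\cdot u))\,u,\\
\text{sleep:}&\quad (r_j,s_j)\leftarrow(r_j,s_j)+\chi\,(h_j-\tanh(r_j\cdot u+s_jy))\,(u,y).
\end{aligned}\tag{1}$$

Trained gains also receive the wake update $o_j\leftarrow o_j+\chi\eta\,a_jh_j(y-\tanh Z)$. The *wake-sleep flow* is the differential equation whose velocity is the expected update divided by $\chi$.

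For a single block, dream inputs are drawn from the data. In the full network, dreams are ancestral samples and use no data. To cover both cases, write the data law and the dream law of a block as

$$\pi(u,y)=\mu(u)\frac{1+y\bar y(u)}2,\qquad p(u,y)=\mu_t(u)\frac{1+y\hat y(u)}2,\qquad \hat y(u)=\mathbb E[\tanh Z\mid u].$$

Put $t_j=\tanh(w_j\cdot u)$, $\omega_j=1-t_j^2$ and $D_j=\tanh(r_j\cdot u+s_jy)-t_j$. The function $\hat y$ is affine in each $t_j$. Define $\gamma_j(u)$ by $\partial\hat y/\partial t_j=a_j\gamma_j$. Then $\mathrm{Cov}(h_j,y\mid u)=a_j\omega_j\gamma_j$ in a dream. With $\Gamma_j=\mathbb E_{\mu_t}[\omega_j\gamma_j]$, the flow is therefore

$$\dot w_j=\eta\,\mathbb E_\pi[D_ju],\qquad \dot r_j=-\mathbb E_p[D_ju],\qquad \dot s_j=a_j\Gamma_j-\mathbb E_p[D_jy].\tag{2}$$

### 3.4 Tangent Kernel

The field $Z$ is random, but its mean $f(u)=\sum_ja_jo_jt_j$ is smooth in the weights. At initialization, the expectation of $\beta^{-2}\sum_j\nabla_{w_j}f(u)\cdot\nabla_{w_j}f(u')$ is

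$$\Theta(u,u')=\mathbb E_w\big[\mathrm{sech}^2(w\cdot u)\,\mathrm{sech}^2(w\cdot u')\big]\;u\cdot u' .$$

## 4 Theoretical Results

### 4.1 Optimization analysis of one block

**Assumption 4.1.** The support of $\mu$ consists of $n$ unit vectors that span $\mathbb R^k$, no two of which are antipodal. Moreover, $|\bar y|\le1-\rho$ for some $\rho>0$.

Let $\mu_{\min}$ be the smallest mass of $\mu$. Let $\sigma_0$ and $\lambda_0$ be the least eigenvalues of $\mathbb E_\mu[uu^\top]$ and of the $n\times n$ matrix $\Theta$. Set

$$N=(\mu_{\min}\sigma_0\lambda_0)^{-1},\qquad \mathcal K=\mathbb E_\mu\,\mathrm{KL}\big(\mathrm{Ber}(\bar y)\,\|\,\mathrm{Ber}(\hat y)\big).$$

**Theorem 4.2 (Convergence at polynomial width).** *Let $\mu_t=\mu$. There is $P=CN^C$ such that, if $\eta\beta^2\le1/P$ and $m\beta^2\ge P\log(2/\delta)$, the following hold with probability at least $1-\delta$ over the initialization.*

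*(a) With frozen gains, the flow satisfies $\mathcal K(t)\le Ce^{-\eta\beta^2t/P}$ for all $t\ge0$.*

*(b) With trained gains and $\beta\le1/P$, the flow reaches $\mathcal K\le P\beta^4$ within time $P\log(1/\beta)/(\eta\beta^2)$.*

*(c) Let $\nu\in(0,1/2)$. For a suitable $\chi$, with probability at least $1-\delta$ over the samples, algorithm (1) reaches $\mathcal K\le\nu$ in case (a) and $\mathcal K\le P\beta^4$ in case (b). The number of steps is polynomial in $N,m,1/\eta,1/\nu$ and $\log(1/\delta)$.*

The proof has four parts: the kernel at initialization, the stability of the recognition weights, a Lyapunov function, and the movement of the weights. We allow $\mu_t\ne\mu$ throughout, for use in Section 4.2. All proofs are in the Appendix.

Write $e=\bar y-\hat y$ and $\|e\|^2=\mathbb E_\mu e^2$. Let $G_j=\mathbb E_\mu[\omega_j^0\,e\,u]$, where $\omega_j^0$ is the initial value of $\omega_j$.

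**Lemma 4.3 (Kernel at initialization).** *We have $\lambda_0>0$. With probability at least $1-2n^2\exp(-m\lambda_0^2/(16n^2))$, every function $e$ satisfies*

$$\frac1m\sum_j|G_j|^2\ge\frac12\lambda_0\mu_{\min}\|e\|^2.$$

From now on we work on this event. Put $\alpha=\eta/(1+\eta)$. The first two equations of (2) give the exact identity

$$\dot w_j=\alpha\,(\mathbb E_\pi-\mathbb E_p)[D_ju]-\alpha\,(\dot r_j-\dot w_j).\tag{3}$$

Once $r_j-w_j$ stops moving, $w_j$ is driven only by the difference between $\pi$ and $p$, however inaccurate the recognition network is.

We therefore study the rescaled disagreement $v_j=(r_j-w_j,\,s_j)/a_j$. Let $\phi=(u,y)$, $\Lambda=\mathrm{diag}((1+\eta)I_k,1)$ and $|v|_*^2=v^\top\Lambda^{-1}v$. Define the matrix $M_j$ by

$$M_jv=\Big(\alpha\,\mathbb E_\pi[\omega_j(v\cdot\phi)u]+(1-\alpha)\,\mathbb E_p[\omega_j(v\cdot\phi)u],\ \ \mathbb E_p[\omega_j(v\cdot\phi)y]\Big).$$

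Since $D_j/a_j=\omega_j\,v_j\cdot\phi+O(a|v_j|^2)$, equation (2) gives

$$R_j:=\Lambda^{-1}\dot v_j=(0,\Gamma_j)-M_jv_j+O(a|v_j|^2).\tag{4}$$

We track the following quantities:

- the mismatch $\tau=\|\mu_t-\mu\|_1$;
- the sensitivity $\gamma(u)=\mathbb E[\mathrm{sech}^2Z\mid u]$ and its mean $\Gamma=\mathbb E_{\mu_t}\gamma$;
- the displacement $\Delta=\max_j(|w_j-w_j^0|+|o_j-1|)$, and $\zeta=\sqrt\Delta+a$;
- the speed $S=ma\max_j(|\dot w_j|+|\dot o_j|)$;
- the recognition residual $\mathcal R=\max_j(R_j^\top\Lambda R_j)^{1/2}$.

Fix $\varsigma,g\in(0,1]$. In the lemmas and proofs, $P$ denotes a number of the form $C(N/\varsigma)^C$, and $P_g$ one of the form $C(N/(\varsigma g))^C$. In particular, $P$ does not depend on $g$. With $c_1=\rho\sigma_0/180$, consider the condition

$$\mu_t\ge\varsigma\mu,\qquad c_1(\alpha+\varsigma\Gamma)-\alpha\tau\ge g.\tag{5}$$

**Lemma 4.4 (Stability and alignment).** *Suppose that $\Delta\le1$ and (5) holds.*

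*(i) For all $v$, $\ v\cdot M_jv\ge\frac14\mathbb E_p[\omega_j(v\cdot\phi)^2]+g|v|^2$.*

*(ii) If $a|v_j|\le cg$ and $|v_j|_*\ge8/g$, then $\frac d{dt}|v_j|_*\le-\frac g4|v_j|_*$.*

*(iii) If $\zeta\le c$, the solution $v_j^\circ=(b_j^\circ,\kappa_j^\circ)$ of $M_jv=(0,\Gamma_j)$ satisfies $c\Gamma\le\kappa_j^\circ\le\min(8,2\Gamma/g)$ and $|v_j^\circ|\le P$.*

Part (iii) says that the equilibrium feedback weight $a_j\kappa_j^\circ$ has the correct sign for every unit.

To measure progress we use a matching loss (Auer et al., 1995). Let $Z_u^0$ be the field at initialization, and set

$$\Psi_u(z)=\mathbb E\tanh(z+Z_u^0),\qquad F(u)=\Psi_u^{-1}(\hat y(u)),\qquad \bar F(u)=\Psi_u^{-1}(\bar y(u)),$$

$$\mathcal L=\mathbb E_\mu\int_{\bar F(u)}^{F(u)}\big(\Psi_u(z)-\bar y(u)\big)\,dz,\qquad \psi(\mathcal L)=\sqrt{\mathcal L}+\mathcal L .$$

We combine this loss with $\mathcal R$ as in singular perturbation theory (Saberi & Khalil, 1984). The small parameter is $\varepsilon=\alpha\beta^2$.

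**Lemma 4.5 (Lyapunov function).** *There are numbers $A\le Q_g$, both of the form $P_g$, with the following property. Call a state admissible if (5) holds and*

$$\max_j|v_j|_*\le9/g,\qquad \zeta\le\Gamma/Q_g,\qquad \varepsilon\le1/Q_g,\qquad ma\ge1.$$

*Put $H=\psi(\mathcal L)+\varepsilon A\mathcal R$ and $I=\varepsilon\tau+\|\dot\mu_t\|_1$. If the gains are trained, also require $\Gamma\ge g$, and add $\varepsilon Q_g\beta^2$ to $I$. Then at admissible states*

$$\dot H\le-\frac\varepsilon P\big(\Gamma\|e\|+\mathcal R\big)+PI,\qquad S\le\varepsilon P_g\big(\Gamma\|e\|+\mathcal R\big)+PI.\tag{6}$$

Lemma A.2 shows that $\Gamma\ge\varsigma e^{-C(1+\mathcal L)}$. With this constant $C$, define $\underline\Gamma(\bar H)=\varsigma e^{-C(2+\bar H)}$. The last lemma shows that a wide block stays admissible.

**Lemma 4.6 (Movement of the weights).** *Let $t_0<T\le\infty$ and $\bar H\ge H(t_0)+P\int_{t_0}^TI$, with $P$ as in (6). Suppose that:*

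- *$\varepsilon\le1/Q_g$ and $\max_j|v_j(t_0)|_*\le9/g$;*
- *(5) holds on $[t_0,T)$ with $\underline\Gamma(\bar H)$ in place of $\Gamma$, and $\underline\Gamma(\bar H)\ge g$ if the gains are trained;*
- *$\Delta(t_0)+1/(ma)\le e^{-C(1+\bar H)}/P_g$, for suitably large $C$ and $P_g$.*

*Then on $[t_0,T)$ the state is admissible, $H\le\bar H$, and*

$$\dot H\le-\frac{\varepsilon\, e^{-C(1+\bar H)}}PH+PI,\qquad \int_{t_0}^T(S+\varepsilon\|e\|)\,dt\le P_ge^{C(1+\bar H)}.\tag{7}$$

### 4.2 Training with freely running dreams

In the full network, a block dreams on inputs produced by earlier blocks that are still learning. Its recognition weights need not be stable during this period. The next theorem shows that the network converges nevertheless.

**Theorem 4.7 (Exact global convergence).** *Let $\pi$ be any strictly positive distribution on $\{\pm1\}^d$. There is $c_0=c_0(\pi,B)>0$ with the following property. For all $\eta,\beta\in(0,B]$ with $\eta\beta^2\le c_0$, there are $m_0,C',c'>0$ such that, for every even $m\ge m_0$, with probability at least $1-e^{-c'm}$, the flow of the full network satisfies*

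$$\mathrm{KL}(\pi\,\|\,p_t)\le C'e^{-c't}\qquad\text{for all }t\ge0.$$

*Here $p_t$ is the model's law of $x$. Moreover, all generative and recognition weights converge.*

### 4.3 Analysis of the variational gap

Wake-sleep is usually justified through the variational bound on the likelihood. That bound does not become tight here. Let $\mathrm{dist}_k$ be the $L^2(\pi)$ distance from $\mathbb E_\pi[x_k\mid x_1,\dots,x_{k-1}]$ to the affine functions of $x_1,\dots,x_{k-1}$.

**Theorem 4.8 (Persistent gap).** *After enlarging $m_0$, the limit in Theorem 4.7 satisfies*

$$\mathbb E_{x\sim\pi}\,\mathrm{KL}\big(q(h\mid x)\,\|\,p(h\mid x)\big)\ge c\,\beta^2\sum_{k=1}^d\mathrm{dist}_k^2,$$

*where $c>0$ depends only on $\pi$ and $B$.*

The bound is positive unless every conditional mean is affine. For example, it is positive for $\pi(x)\propto1+\frac12x_1x_2x_3$.

## 5 Discussion

We have shown that wake-sleep learns every positive distribution exactly in a sufficiently wide belief network, with a factorial recognition network that in general never matches the posterior. The proof needs only the cancellation (3) and the correct signs of the feedback weights, rather than accurate inference.

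The results have limits. Our hidden units read earlier visible units, so the strictly top-down Helmholtz machine is not covered. Exact convergence is proved for the flow with frozen gains, and the recognition network starts at the generative prior. The threshold $m_0$ in Theorem 4.7 is not quantitative. We also do not know whether the condition on $\eta\beta^2$ is necessary.

## A Preliminary Lemmas

We often omit the input $u$. By the pairing, $Z^0$ is symmetric, so $f=\hat y=F=0$ at initialization.

**Lemma A.1.** *Suppose $\Delta\le1$. Then $\gamma\le1-\hat y^2$, $|\gamma_j|\le2$, $\gamma_j=\gamma(1+O(\zeta))$, $F=f+O(\sqrt\Delta)$, and*

$$\nabla_{w_j}F=a_j(\omega_j^0+O(\zeta))\,u,\qquad \partial_{o_j}F=a_j(t_j+O(\zeta)).$$

*If $ma\ge1$, the time derivatives of $\hat y$, $\omega_j$ and $\gamma_j$ are $O(S)$.*

*Proof.* The first claim is Jensen's inequality. Let $Z^{(j)}$ be $Z$ without its $j$-th term. Then

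$$\gamma_j=\frac{o_j}2\int_{-1}^1\mathbb E\,\mathrm{sech}^2(Z^{(j)}+\theta ao_j)\,d\theta .$$

Hence $|\gamma_j|\le2$. Since $\log\mathrm{sech}^2$ is $2$-Lipschitz, we get $\gamma_j=o_j\gamma(1+O(a))$. For the same reason,

$$\partial_{o_j}\hat y=a_j\mathbb E[h_j\,\mathrm{sech}^2Z]=a_j\gamma\,(t_j+O(a)).$$

The derivatives of $\hat y$ in each $(w_i,o_i)$ are $O(a)$. Those of $\gamma_j$ are $O(a)$ for $i\ne j$ and $O(1)$ for $i=j$. Together with $|\dot\omega_j|\le|\dot w_j|$, this proves the last claim.

Put $\xi=Z-f$. By Hoeffding's lemma, $\xi$ and $Z^0$ are sub-Gaussian with variance proxy $4\beta^2$. Couple each $h_j$ monotonically with its initial version, independently over $j$. This gives $\mathbb E(\xi-Z^0)^2\le C\Delta$.

Let $\varphi$ be one of $\mathrm{sech}^2$, $1+\tanh$ and $1-\tanh$. Then $\log\varphi$ is $2$-Lipschitz, so

$$c\,\varphi(z)\le\mathbb E\varphi(z+Z^0)\le C\varphi(z),\tag{8}$$

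and the same holds with $\xi$ in place of $Z^0$. By the Cauchy–Schwarz inequality,

$$|\mathbb E\varphi(f+\xi)-\mathbb E\varphi(f+Z^0)|\le2\varphi(f)\,\mathbb E\big[|\xi-Z^0|\,e^{2|\xi|+2|Z^0|}\big]\le C\sqrt\Delta\,\varphi(f).$$

Thus $\log\gamma=\log\Psi'(f)+O(\sqrt\Delta)$ and $\operatorname{artanh}\hat y=\operatorname{artanh}\Psi(f)+O(\sqrt\Delta)$.

By (8), $(\operatorname{artanh}\Psi)'=\Psi'/(1-\Psi^2)\ge c$, so $F=f+O(\sqrt\Delta)$. As $\log\Psi'$ is $2$-Lipschitz, $\gamma/\Psi'(F)=1+O(\sqrt\Delta)$. Dividing the derivatives of $\hat y$ by $\Psi'(F)$, and using $\omega_j=\omega_j^0+O(\Delta)$, gives the derivatives of $F$. ∎

**Lemma A.2.** *We have $\mathcal K\le\mathcal L$, $\|e\|^2\le2\mathcal L$, $\mathcal L\le C(1+\max|F|)$ and $\mathbb E_\mu|F|\le C(1+\mathcal L)$. If $\mathcal L>0$, then*

$$1/P\le\psi'(\mathcal L)\,\|e\|\le3.\tag{9}$$

*If $\Delta\le1$ and $\mu_t\ge\varsigma\mu$, then $\Gamma\ge\varsigma e^{-C(1+\mathcal L)}$.*

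*Proof.* Fix $u$, and let $\ell(F)$ be the integral in the definition of $\mathcal L$. As functions of $F$, the KL divergence and $e^2/2$ vanish at $\bar F$. Their derivatives are $\ell'\Psi'/(1-\Psi^2)$ and $\ell'\Psi'$. Since $0<\Psi'\le1-\Psi^2$, both functions are at most $\ell$.

We have $|\bar F|\le C$, because $\Psi(0)=0$ and $(\operatorname{artanh}\Psi)'\ge c$. By (8) it follows that $|e|\ge c\min(|F-\bar F|,1)$. Therefore

$$c\,(|F-\bar F|-1)\le\ell\le\min\big(2|F-\bar F|,\ |F-\bar F|^2/2\big).$$

This gives the next two claims. It also gives $\|e\|\ge c\min(\sqrt{\mathcal L},\sqrt{\mu_{\min}})$, according to whether $|F-\bar F|\le1$ at every input or not. Since $\psi'=1+1/(2\sqrt{\mathcal L})$ and $\|e\|\le\min(2,\sqrt{2\mathcal L})$, we obtain (9).

Finally, (8) and Lemma A.1 give $\gamma\ge ce^{-2|F|}$. Jensen's inequality then bounds $\Gamma$ from below. ∎

## B Proofs of Section 4.1

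**Proof of Lemma 4.3.** A null vector $(z_u)$ of $\Theta$ gives $\sum_uz_u\,\mathrm{sech}^2(w\cdot u)\,u=0$ on the unit ball. By analyticity this holds on all of $\mathbb R^k$. Let $w$ go to infinity along a ray on which the numbers $|w\cdot u|$ are distinct. The terms decay at distinct exponential rates, so every $z_u$ vanishes. Hence $\lambda_0>0$.

Each entry of $\hat\Theta(u,u')=\frac1m\sum_j\omega_j^0(u)\omega_j^0(u')\,u\cdot u'$ averages $m/2$ independent variables in $[-1,1]$. By Hoeffding's inequality, with the stated probability all entries are within $\lambda_0/(2n)$ of those of $\Theta$. Then $\hat\Theta\succeq\frac{\lambda_0}2I_n$. The claim follows from $\frac1m\sum_j|G_j|^2=(\mu e)^\top\hat\Theta(\mu e)$. ∎

**Proof of Lemma 4.4.** Since $|w_j|\le2$, we have $1/15\le\omega_j\le1$.

(i) For $v=(b,\kappa)$, the definition of $M_j$ gives

$$v\cdot M_jv=\mathbb E_p[\omega_j(v\cdot\phi)^2]+\alpha(\mathbb E_\pi-\mathbb E_p)[\omega_j(v\cdot\phi)(b\cdot u)].$$

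As $y^2=1$, we have $2(v\cdot\phi)(b\cdot u)=(v\cdot\phi)^2+(b\cdot u)^2-\kappa^2$. The last two terms do not involve $y$. Hence

$$v\cdot M_jv=\frac\alpha2\mathbb E_\pi[\omega_j(v\cdot\phi)^2]+\Big(1-\frac\alpha2\Big)\mathbb E_p[\omega_j(v\cdot\phi)^2]+\frac\alpha2(\mathbb E_\mu-\mathbb E_{\mu_t})\big[\omega_j((b\cdot u)^2-\kappa^2)\big].$$

The third term is at least $-\alpha\tau|v|^2$. For the first term,

$$\mathbb E_\pi(v\cdot\phi)^2\ge\rho\,\mathbb E_\mu[(b\cdot u)^2+\kappa^2]\ge\rho\sigma_0|v|^2.$$

For the second term,

$$\mathbb E_p[(v\cdot\phi)^2\mid u]=(b\cdot u+\kappa\hat y)^2+\kappa^2(1-\hat y^2).\tag{10}$$

Now use $(b\cdot u)^2\le2(b\cdot u+\kappa\hat y)^2+2\kappa^2$ and $\Gamma\le\mathbb E_{\mu_t}(1-\hat y^2)\le1$. They give

$$\mathbb E_p(v\cdot\phi)^2\ge\frac\Gamma3\,\mathbb E_{\mu_t}[(b\cdot u)^2+\kappa^2]\ge\frac{\Gamma\varsigma\sigma_0}3|v|^2 .$$

Since $1-\alpha/2\ge\frac14+\frac14$, part (i) follows from (5).

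(ii) By (4) and (i), $\frac12\frac d{dt}|v_j|_*^2=v_j\cdot R_j\le2|v_j|-\frac g2|v_j|^2$. Now use $|v_j|\ge|v_j|_*\ge8/g$.

(iii) For small $\zeta$, Lemma A.1 gives $c\Gamma\le\Gamma_j\le2\Gamma$ and $\Gamma_j\le2\mathbb E_{\mu_t}[\omega_j(1-\hat y^2)]$. Let $X=\mathbb E_p[\omega_j(v_j^\circ\cdot\phi)^2]$. By (i),

$$X/4+g|v_j^\circ|^2\le\kappa_j^\circ\Gamma_j .$$

In particular, $0\le\kappa_j^\circ\le\Gamma_j/g$. The last row of $M_jv_j^\circ=(0,\Gamma_j)$ and the Cauchy–Schwarz inequality give $\Gamma_j^2\le X$, so $\kappa_j^\circ\ge\Gamma_j/4$. By (10), $X\ge(\kappa_j^\circ)^2\Gamma_j/2$, so $\kappa_j^\circ\le8$ and $X\le64$. Using (10) again, $\mathbb E_{\mu_t}(b_j^\circ\cdot u)^2\le C$, and hence $|b_j^\circ|^2\le C/(\varsigma\sigma_0)$. ∎

**Proof of Lemma 4.5.** We choose $Q_g$ last, and no $P_g$ below depends on it. Admissibility gives $|v_j|\le P_g$. Note also that $\eta\le C\alpha$ and $a\le ma^2=\beta^2$.

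*Step 1: velocities.* By (4) and Lemma 4.4(i), $|v_j-v_j^\circ|\le P_g(\mathcal R+a)$. We have

$$\pi(u,y)-p(u,y)=\mu(u)\frac{y\,e(u)}2+(\mu-\mu_t)(u)\frac{1+y\hat y(u)}2 .$$

Insert this in (3), and write $\kappa_j=s_j/a_j$. We get

$$\frac{\dot w_j}{\alpha a_j}=\kappa_j\,\mathbb E_\mu[\omega_j\,e\,u]+O\big(a|v_j|^2\|e\|+|v_j|\tau+\mathcal R\big).$$

Replace $v_j$ by $v_j^\circ$ and $\omega_j$ by $\omega_j^0$. Since $\tau\le2$, $\|e\|\le2$, $|v_j^\circ|\le P$ and $P_ga\le1$,

$$\dot w_j=\alpha a_j(\kappa_j^\circ G_j+\mathrm{err}_j),\qquad|\mathrm{err}_j|\le P_g(\mathcal R+\zeta\|e\|)+P\tau.\tag{11}$$

Suppose now that the gains are trained. In the wake phase, given $(u,y)$, the $h_j$ are independent with means $t_j+O(P_ga)$. So $Z$ has mean $f+O(P_g\beta^2)$ and variance $O(\beta^2)$, and $\mathrm{Cov}(h_j,\tanh Z)=O(a)$. By Taylor's theorem, both $\hat y$ and the wake expectation of $\tanh Z$ equal $\tanh f+O(P_g\beta^2)$. Hence

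$$\dot o_j=\eta a_j\big(\mathbb E_\mu[t_je]+O(P_g\beta^2)\big).\tag{12}$$

The bound on $S$ in (6) follows from (11) and (12). Here we use $|G_j|\le\|e\|$, $\kappa_j^\circ\le2\Gamma/g$, $\zeta\le\Gamma$, and, for trained gains, $\Gamma\ge g$.

*Step 2: descent.* We have $\dot{\mathcal L}=-\mathbb E_\mu[e\dot F]$. By Lemma A.1,

$$\dot{\mathcal L}=-\sum_ja_j\dot w_j\cdot\big(G_j+O(\zeta\|e\|)\big)-\sum_ja_j\dot o_j\big(\mathbb E_\mu[t_je]+O(\zeta\|e\|)\big).$$

Insert (11) and (12), and discard the nonpositive terms $-\eta a^2(\mathbb E_\mu[t_je])^2$. Lemmas 4.3 and 4.4(iii) give $\frac1m\sum_j\kappa_j^\circ|G_j|^2\ge\Gamma\|e\|^2/P$. Therefore

$$\dot{\mathcal L}\le\|e\|\Big(-\frac\varepsilon P\Gamma\|e\|+\varepsilon P_g(\mathcal R+\zeta\|e\|)+PI\Big).$$

The term with $\zeta$ is absorbed by the first term, because $\zeta\le\Gamma/Q_g$. By (9),

$$\frac d{dt}\psi(\mathcal L)\le-\frac\varepsilon P\Gamma\|e\|+\varepsilon P_g\mathcal R+PI.\tag{13}$$

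On the set of times with $\mathcal L=0$, we have $e=0$ and the left side vanishes almost everywhere. So (13) holds there too.

*Step 3: tracking.* By (2), $R_j$ is a smooth function of $v_j,w_j,p$ and $\Gamma_j$. Its derivative in $v_j$ is $-M_j+O(a|v_j|)$. Its derivatives in $w_j$ and in $p$ (with the $\ell_1$ norm) are $O(|v_j|)$. By Lemma A.1, each of $|\dot w_j|$, $\|\dot p\|_1$ and $|\dot\Gamma_j|$ is $O(S+\|\dot\mu_t\|_1)$. Since $\dot v_j=\Lambda R_j$, Lemma 4.4(i) gives

$$\frac12\frac d{dt}R_j^\top\Lambda R_j=\dot v_j\cdot\dot R_j\le-\frac g2|\dot v_j|^2+P_g|\dot v_j|(S+I).$$

Also $R_j^\top\Lambda R_j\le|\dot v_j|^2\le(1+B)R_j^\top\Lambda R_j$. With the bound on $S$ and $\varepsilon\le1/Q_g$, we obtain

$$\dot{\mathcal R}\le-\frac g4\mathcal R+\varepsilon P_g\Gamma\|e\|+P_gI.\tag{14}$$

*Step 4: combination.* Take $A=4(1+P_g)/g$, with $P_g$ from (13). Take $Q_g\ge A$ large enough for the steps above and for $\varepsilon AP_g\le1/(2P)$, with $P_g$ from (14) and $P$ from (13). Adding $\varepsilon A$ times (14) to (13) proves (6). ∎

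**Proof of Lemma 4.6.** Write $\underline\Gamma=\underline\Gamma(\bar H)$. Consider the maximal interval starting at $t_0$ on which

$$H<\bar H+1,\qquad \zeta<\underline\Gamma/Q_g,\qquad \max_j|v_j|_*\le9/g.$$

These conditions hold at $t_0$, since $a\le B^2/(ma)$. On this interval $\Gamma\ge\underline\Gamma$ by Lemma A.2, so the state is admissible. Integrating (6) gives

$$H\le\bar H,\qquad\varepsilon\int(\Gamma\|e\|+\mathcal R)\le P\bar H,\qquad\int S\le P_g\bar H.$$

Hence $\Delta\le\Delta(t_0)+P_g\bar H/(ma)$, and the last hypothesis gives $\zeta\le\underline\Gamma/(2Q_g)$. By Lemma 4.4(ii), $|v_j|_*$ cannot cross $9/g$. By continuity, the interval is all of $[t_0,T)$. This also proves the integral bound in (7).

Finally, $\psi\psi'\le2(1+\psi)$, so (9) gives $\|e\|\ge\psi(\mathcal L)/(P(1+\bar H))$. Since $\varepsilon A\le1$, we get $\Gamma\|e\|+\mathcal R\ge e^{-C(1+\bar H)}H/P$. Inserting this in (6) completes the proof. ∎

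**Proof of Theorem 4.2.** Initially $F=0$, $v_j=0$ and $\mathcal R\le1$. So $H(0)\le C_0$ whenever $\varepsilon A\le1$, for a constant $C_0$ that depends only on $\rho$ and $B$. Take

$$\varsigma=1,\qquad \bar H=C_0+3,\qquad g=c_1\underline\Gamma(\bar H).$$

Every $P_g$ is then a polynomial in $N$. We have $\tau=0$, $ma=\beta\sqrt m$ and $n\le N$. So the assumptions of the theorem give Lemma 4.3 with probability at least $1-\delta$. They also give all hypotheses of Lemma 4.6 at $t_0=0$, provided $P\int_0^TI\le1$.

(a) Here $I=0$. Use (7) and $\mathcal K\le\mathcal L\le H^2$.

(b) Here $I=\varepsilon Q_g\beta^2$. Take $T=(P/\varepsilon)\log(1/\beta)$. Then $P\int_0^TI\le1$ once $1/\beta$ exceeds a suitable polynomial in $N$. By (7), $H(T)\le P\beta^2$, and again $\mathcal K\le H^2$.

(c) In case (b), set $\nu=\beta^4$. Let $T=(P/\varepsilon)\log(C/\nu)$. Measure parameters by the largest Euclidean norm of $(w_j,r_j,s_j,o_j)$ over $j$.

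Each update has size $O(\chi)$. For bounded gains, the velocity field is bounded and $C\sqrt m$-Lipschitz, because changing one unit changes expectations of $\tanh Z$ at rate $O(a)$. Cut $[0,T]$ into $W=O(1+T\sqrt m)$ windows of length at most $m^{-1/2}$. In each window, compare the algorithm with the flow started at the window's first iterate. Apply Azuma's inequality to each coordinate of the noise, and then Grönwall's inequality. With probability at least $1-\delta$, in every window that starts with $\Delta\le1$ the two differ by at most

$$\vartheta=C\sqrt{k\chi\log(2mkW/\delta)}.$$

Here $k\le1/\sigma_0\le N$.

Consider the three functions

$$H,\qquad\Delta+\frac{PH}{ma},\qquad\max\big(8/g,\ \max_j|v_j|_*\big).$$

By (6) and Lemma 4.4(ii), along admissible pieces of the flow they increase in total by at most $1$, $P/(ma)$ and $0$, respectively. By Lemmas A.1 and A.2 and the bound $a\ge1/m$, they are $Pm^2$-Lipschitz on $\{\Delta\le1\}$. The deviations therefore add at most $WPm^2\vartheta$ to each.

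Choose $\chi$ so that this amount is at most $\nu$ divided by a large polynomial in $N$. By induction over the windows, the hypotheses of Lemma 4.6 hold at the start of every window. Applying (7) in each window, the last iterate satisfies

$$H\le C_0e^{-\varepsilon T/P}+\nu/2\le\nu,$$

with an extra term $P\beta^2$ in case (b). Since $1/\beta\le\sqrt m$, both $T$ and $1/\chi$ are polynomial in the stated parameters. ∎

## C Proof of Section 4.2

**Proof of Theorem 4.7.** Every block satisfies Assumption 4.1, with constants determined by $\pi$. We work on the event that Lemma 4.3 holds for all $d$ blocks. It has the stated probability for large $m$. Say that a quantity *decays* if it is at most $C'e^{-c't}$ for all large $m$, with $C',c'$ independent of $m$.

Block $k$ depends on the other blocks only through $\mu_t$, the model's law of the first $k-1$ bits. Its law $p(u,y)$ is the dream input law of block $k+1$. Let $I_k$ denote $I$ for block $k$. We have $\|p-\pi\|_1\le\tau+\|e\|$ and $\|\dot p\|_1\le\|\dot\mu_t\|_1+CS$. Hence

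$$I_1=0,\qquad I_{k+1}\le I_k+\varepsilon\|e\|+CS,\tag{15}$$

where $e$ and $S$ belong to block $k$.

Suppose that $I_k$ decays, and that Lemma 4.6 applies to block $k$ with $T=\infty$ and with $t_0,\varsigma,g,\bar H$ independent of $m$. By (7), $H$ decays on $[t_0,\infty)$. Then so do $\mathcal L$, $\|e\|$, $\mathcal R$, $S$ and $I_{k+1}$. We verify these hypotheses by induction on $k$, in two cases.

*Case 1: small $\eta$.* We show that there are positive numbers $\eta_k,\varsigma_k,J_k$, depending only on $\pi$ and $B$, such that for $\eta\le\eta_k$, $\beta\le B$ and large $m$,

$$\mu_t\ge\varsigma_k\mu\ \text{ for all }t,\qquad\int_0^\infty I_k\le J_k,\qquad I_k\text{ decays}.$$

This is trivial for $k=1$. Assume it for $k$, and choose in this order

$$\varsigma=\varsigma_k,\qquad\bar H=C_0+PJ_k,\qquad g=c_1\varsigma\,\underline\Gamma(\bar H)/2 .$$

The choice is not circular, because neither $C_0$ nor the number $P$ in (6) depends on $g$. Take

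$$\eta_{k+1}=\min\big(\eta_k,\ g/2,\ 1/(B^2Q_g)\big).$$

For $\eta\le\eta_{k+1}$ we have $\alpha\tau\le g$ and $\varepsilon\le1/Q_g$. So Lemma 4.6 applies from $t_0=0$ when $m$ is large. By (7) and (15), we may take $J_{k+1}=J_k+P_ge^{C(1+\bar H)}$. By Lemma A.2, $\max|F|\le C(1+\bar H)/\mu_{\min}$. Then (8) bounds $1-|\hat y|$ from below, which provides $\varsigma_{k+1}$.

This settles all $\eta\le\eta_0:=\eta_{d+1}$.

*Case 2: $\eta_0<\eta\le B$.* For each block take $\varsigma=1/2$ and $g=c_1\eta_0/(2+2\eta_0)$. Let $c_0$ be the least value of $1/Q_g$ over the blocks. It depends only on $\pi$ and $B$, and $\eta\beta^2\le c_0$ implies $\varepsilon\le1/Q_g$.

Assume that $I_k$ decays. Then there is $t_1$, independent of $m$, after which $\mu_t\ge\mu/2$ and $\tau\le c_1/2$. For $t\ge t_1$, condition (5) holds whatever the value of $\Gamma\ge0$.

At every state, (2) gives $|\dot v_j|\le C(1+|v_j|)$ and $|\dot w_j|\le Ca|v_j|$. Therefore

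$$|v_j(t)|\le e^{Ct},\qquad\Delta(t)\le Cae^{Ct},\qquad|f|+S\le Ce^{Ct}.\tag{16}$$

On any fixed time interval, $\Delta$ and $a|v_j|$ thus tend to zero as $m\to\infty$. So for large $m$, Lemma 4.4(ii) applies from time $t_1$. It gives $\max_j|v_j(t_0)|_*\le8/g$ at a time $t_0\ge t_1$ that is independent of $m$.

By (16) and Lemmas A.1 and A.2, $H$ and $S$ are bounded on $[0,t_0]$, independently of $m$. The integral of $I_k$ is also bounded independently of $m$. Hence we can fix $\bar H$ independently of $m$. Since $\Delta(t_0)+1/(ma)\to0$, Lemma 4.6 applies for large $m$, and $I_{k+1}$ decays.

*Conclusion.* In both cases, $\mathcal L$ decays in every block. By the chain rule and Lemma A.2, $\mathrm{KL}(\pi\|p_t)$ is at most the sum of these losses. Since $S$ and $\mathcal R$ decay, all velocities are integrable, and the weights converge. ∎

## D Proof of Section 4.3

**Proof of Theorem 4.8.** Both $q(h\mid x)$ and $p(h\mid x)$ factor over the blocks, so it suffices to treat block $k$. In the limit, $p(y\mid u)=\pi(y\mid u)$. The gap of the block therefore equals

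$$\mathbb E_\mu\,\mathrm{KL}\big(\pi(y\mid u)\,q(h\mid u,y)\ \big\|\ p(h,y\mid u)\big).$$

Discarding $y$ can only decrease this divergence. Since $p(h\mid u)$ is a product measure, what remains is at least the sum of the divergences of the marginals. The two means of $h_j$ differ by $\mathbb E_\pi[D_j\mid u]$. By Pinsker's inequality, the gap is at least

$$\frac12\sum_j\big\|\mathbb E_\pi[D_j\mid u]\big\|^2.$$

In the limit we have $\mu_t=\mu$, $\mathcal L=0$ and $\mathcal R=0$. Lemma A.2 gives $\Gamma\ge c$, and Lemma 4.4(iii) then gives $\kappa_j^\circ\ge c$. By (4), $|v_j-v_j^\circ|\le P_ga$. Hence

$$\mathbb E_\pi[D_j\mid u]=a_j\big(\omega_j\,(b_j^\circ\cdot u+\kappa_j^\circ\bar y)+O(P_ga)\big).$$

The $L^2(\mu)$ norm of this function is at least $a(c\,\mathrm{dist}_k-P_ga)$. If $\mathrm{dist}_k>0$, it is at least $\frac c2a\,\mathrm{dist}_k$ for large $m$. Summing the squares over $j$ and using $ma^2=\beta^2$ completes the proof. ∎
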